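# A short proof of the consistency of mollification for the deconvolution of probability densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the consistency theorem of Maréchal, Simar and Vanhems for deconvolution by mollification. As in their work, the Fourier transform of the noise density is nonzero almost everywhere and the reconstruction filter is bounded. We need boundedness only along some sequence of parameters tending to zero, and we show that this condition cannot be dropped. We select the smallest parameter $\beta$ at which the worst-case statistical error is at most $\beta$. The theorem then follows from one inequality, with no auxiliary lemma and no diagonal extraction.

## 1 Introduction

Recovering a density from observations corrupted by additive noise is an unstable problem. Standard remedies include deconvolution kernels (Stefanski and Carroll [9]), Tikhonov regularization (Carrasco and Florens [1]) and the spectral cutoff (Johannes [4]). Maréchal, Simar and Vanhems [8] brought variational mollification to this problem, and their main result (Theorem 7 in [8]) is the consistency of the resulting estimator. Convergence rates under smoothness conditions came later, in Hohage et al. [3]. The method has since been adapted to variable resolution (Karamehmedović et al. [5]), to the circle (Karamehmedović, Maréchal and Petrov [6]) and to elasticity (Maréchal et al. [7]).

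A consistency proof must send the regularization parameter to zero slowly enough to keep the noise under control. In [8], this is achieved by a separate diagonal lemma. In [6] and [7], the growth of the filter is estimated under additional assumptions on the mollifier. Neither step is needed. Assuming that the Fourier transform of the noise density vanishes only on a null set, we shall:

1. prove the theorem by means of a one-line definition of the parameter, for every integrable mollifier whose filter is bounded at arbitrarily small parameters;
2. check that this condition covers the setting of [8], and that the statement is false without it;
3. give, as a complement, a parameter in closed form when the denominator of the filter never vanishes.

The simplification lies in the choice of the parameter. The splitting of the error into two terms and the use of dominated convergence are classical, and we retain them from [8].

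Section 2 fixes the model, and Section 3 contains the proof. Section 4 compares it with earlier arguments and gives the closed form. Section 5 concludes, and an appendix lists the facts from Fourier analysis that we use.

## 2 Setting

We observe copies of $Y=X+\varepsilon$ and wish to estimate the density of $X$. The assumptions on the model are taken from Section 2.1 of [8]:

- (A1) $X$ and $\varepsilon$ are independent, with respective densities $f_\circ\in L^1(\mathbb R)\cap L^2(\mathbb R)$ and $\gamma\in L^1(\mathbb R)$, and $\gamma$ is known;
- (A2) $\hat\gamma(\xi)\neq0$ for almost every $\xi$.

The density of $Y$ is then $g=\gamma*f_\circ$, so that $\hat g=\hat\gamma\hat f_\circ$. An estimator of $g$ is a sequence $(g_n)$ of random elements of $L^2(\mathbb R)$.

We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$. As in [8], $\beta_n\downarrow0$ means that $(\beta_n)$ is positive, nonincreasing and tends to zero.

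## 3 Mollification

### 3.1 Definition

A *mollifier* is a real function $\varphi\in L^1(\mathbb R)$ with $\int\varphi=1$. It may change sign. For $\beta\ge0$, define the *filter*

$$
\Phi_\beta(\xi):=\frac{\overline{\hat\gamma(\xi)}\,\hat\varphi(\beta\xi)}{D_\beta(\xi)},
\qquad
D_\beta(\xi):=|\hat\gamma(\xi)|^2+|1-\hat\varphi(\beta\xi)|^2,
$$

with the convention $0/0=0$. For each fixed $\xi$, the map $\beta\mapsto\Phi_\beta(\xi)$ is continuous on $[0,\infty)$: either $\hat\gamma(\xi)=0$ and the map is identically zero, or its denominator is positive.

The *mollified solution* $f_{n,\beta}$ associated with $g_n$ is given by

$$
\hat f_{n,\beta}=\Phi_\beta\,\hat g_n .
$$

This defines an element of $L^2(\mathbb R)$ whenever $\Phi_\beta$ is bounded. In order to let $\beta$ tend to zero, we require that

- (A3) there are arbitrarily small $\beta>0$ for which $\Phi_\beta$ is bounded.

**Remark 1.** In [8], the solution is defined on the premise that $D_\beta$ has no zero for any $\beta>0$. This implies (A3). Indeed, each $\Phi_\beta$ is then continuous in $\xi$ and tends to zero at infinity by the Riemann–Lebesgue lemma, so it is bounded. ∎

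### 3.2 Consistency

The following is Theorem 7 of [8], with its standing assumptions written out.

**Theorem 2.** Let $\varphi$ be a mollifier and assume (A1)–(A3). If $E\|g_n-g\|\to0$, then there is a deterministic sequence $\beta_n\downarrow0$ such that

$$
E\|f_{n,\beta_n}-f_\circ\|\longrightarrow0\quad\text{as }n\to\infty .
$$

PROOF. Only large $n$ matter, since the initial terms of $(\beta_n)$ can be taken constant. Put $\delta_n:=1/n+\sup_{m\ge n}E\|g_m-g\|$, so that $\delta_n\downarrow0$, and let

$$
\beta_n:=\min\bigl\{\beta\ge0 \;\big|\; \delta_n|\Phi_\beta(\xi)|\le\beta\ \text{ for all }\xi\in\mathbb R\bigr\}. \tag{1}
$$

The set in (1) is closed, by continuity in $\beta$, and it excludes $0$, because $\Phi_0(0)=1$. It grows with $n$ and eventually contains any given $\beta>0$ whose filter is bounded. By (A3), the minimum therefore exists for large $n$, and $\beta_n\downarrow0$.

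Since $\hat f_{n,\beta}-\hat f_\circ=\Phi_\beta(\hat g_n-\hat g)+(\Phi_\beta\hat\gamma-1)\hat f_\circ$, Plancherel's theorem and (1) give

$$
E\|f_{n,\beta_n}-f_\circ\|\le\beta_n+\bigl\|(\Phi_{\beta_n}\hat\gamma-1)\hat f_\circ\bigr\| . \tag{2}
$$

The last norm tends to zero by dominated convergence, because $|\Phi_{\beta_n}\hat\gamma|\le\|\varphi\|_1$ and, by (A2), $\Phi_{\beta_n}\hat\gamma\to\Phi_0\hat\gamma=1$ almost everywhere. ∎

**Remark 3.** The premise recalled in Remark 1 holds for every mollifier if $\hat\gamma$ has no zero. It also holds for every $\gamma$ if $\varphi$ is a probability density, because $D_\beta(0)=1$ and

$$
\operatorname{Re}\bigl(1-\hat\varphi(t)\bigr)=\int(1-\cos2\pi tx)\,\varphi(x)\,dx>0\qquad(t\ne0).
$$

It is presented in [8] as automatic. For signed mollifiers it can fail, however, and Theorem 2 is false if (A3) is omitted.

To see this, let $\gamma$ be uniform on $[-1/2,1/2]$, so that $\hat\gamma(\xi)=\sin(\pi\xi)/(\pi\xi)$. Let $\hat\varphi$ be real, even, smooth, compactly supported and equal to $1$ on $[-2,2]$. Take $g_n=(1-1/n)g+h/n$, where $h$ is the standard normal density. Then $\|g_n-g\|\to0$, but for every $\beta\in(0,1]$,

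$$
\Phi_\beta\hat g_n=\Bigl(1-\frac1n\Bigr)\hat f_\circ+\frac{\hat h}{n\hat\gamma}
\quad\text{almost everywhere on }[-2,2].
$$

Since $\hat h(1)\neq0$ and $\hat\gamma$ has a simple zero at $1$, this function is not square integrable. Thus no $f_{n,\beta}$ with $\beta\le1$ exists in $L^2(\mathbb R)$. ∎

## 4 Comparisons and a complement

Nothing in this section is needed for Theorem 2.

### 4.1 Comparisons

**Diagonal extraction versus the minimum rule.** The proof in [8] rests on its Lemma 8. That lemma fixes an auxiliary sequence of parameters, finds a sample-size threshold for each one, makes the thresholds increasing, and assembles $(\beta_n)$ block by block. It is a version of the classical principle that continuous operators converging pointwise to the pseudo-inverse admit a convergent parameter choice (Engl, Hanke and Neubauer [2], Proposition 3.4).

Rule (1) dispenses with this construction. Monotonicity comes from taking minima of growing sets, and the bound on the statistical error is the condition that defines those sets. A single property of the filter, its continuity in $\beta$ at each frequency, gives both the attainment of the minimum and the limit in (2).

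Our proof also avoids two small, repairable slips in [8]. First, Lemma 8 is applied there to $E\|g_n-g\|^2$, although only the first moment is assumed to tend to zero. Second, the bound $|\Phi_\beta\hat\gamma-1|\le1$ is used, which fails wherever $\hat\gamma(\xi)\ne0$ and $\hat\varphi(\beta\xi)<0$. The domination through $\|\varphi\|_1$ that we use appears, for exact data on the circle, in Theorem 3 of [6].

**Filter estimates versus the minimum rule.** Another route is to bound $\|\Phi_\beta\|_\infty$ by a power of $1/\beta$ and to take for $\beta_n$ a power of the noise level. Such bounds are given for the Gaussian mollifier in Proposition 3.4 of [7]. On the circle, they are given in Lemmas 5 and 9 of [6], under conditions on the decay of $\hat\gamma$ and on the order of the mollifier. These estimates are useful for convergence rates, but they do not cover all the mollifiers of Theorem 2. Rule (1) needs no information on how fast the filter grows.

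The idea of seeking the finest resolution allowed by a prescribed level of instability is used for numerical purposes in Section 3.1 of [5]. Rule (1) is of the same kind, with the level $\beta/\delta_n$.

### 4.2 A parameter in closed form

Under the premise of [8], a suitable parameter can also be read from the graphs of $|\hat\gamma|$ and $|1-\hat\varphi|$. The argument adapts the separation of low and high frequencies in Lemma 3.3 of [7] and the balancing of the two terms of $D_\beta$ in Section 3.3 of [6].

**Proposition 4.** Let $\varphi$ be a mollifier. Assume (A1), (A2), and that $D_\beta$ has no zero for any $\beta>0$. Let $a_n\in(0,1)$ satisfy $a_n\downarrow0$ and $E\|g_n-g\|/a_n\to0$. Put

$$
r_n:=\min\{r>0\mid|\hat\gamma(r)|=a_n\},\qquad
s_n:=\max\{s>0\mid|1-\hat\varphi(s)|=a_n\}.
$$

Then the conclusion of Theorem 2 holds with $\beta_n=s_n/r_n$.

PROOF. The functions $|\hat\gamma|$ and $|1-\hat\varphi|$ are even and continuous. Their values at the origin are $1$ and $0$, and their limits at infinity are $0$ and $1$. Hence $r_n$ and $s_n$ exist, $(r_n)$ is nondecreasing, and $(s_n)$ and $(\beta_n)$ are nonincreasing.

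If $\beta_n$ had a limit $\beta>0$, then $r_n\le s_1/\beta$ would converge to some $r$. We would get $D_\beta(r)=\lim D_{\beta_n}(r_n)=\lim2a_n^2=0$, which is excluded. Thus $\beta_n\downarrow0$.

We have $|\hat\gamma(\xi)|\ge a_n$ for $|\xi|\le r_n$, and $|1-\hat\varphi(\beta_n\xi)|\ge a_n$ for $|\xi|\ge r_n$. It follows that

$$
|\Phi_{\beta_n}|\le\|\varphi\|_1D_{\beta_n}^{-1/2}\le\|\varphi\|_1/a_n .
$$

Inequality (2) therefore holds with its first term on the right replaced by $\|\varphi\|_1E\|g_n-g\|/a_n$, and we conclude as before. ∎

## 5 Conclusion and perspectives

Under (A1)–(A3), the consistency of mollification reduces to definition (1) and inequality (2). The selected parameter depends only on $\gamma$, $\varphi$ and the error bound $\delta_n$. We do not claim that it achieves optimal rates, for which we refer to [3] and [6].

## 6 Appendix: reminders

For $u\in L^1(\mathbb R)$, we set $\hat u(\xi)=\int e^{-2i\pi x\xi}u(x)\,dx$. We have used three standard facts.

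- *Riemann–Lebesgue lemma.* If $u\in L^1(\mathbb R)$, then $\hat u$ is continuous, is bounded by $\|u\|_1$, and tends to zero at infinity.
- *Plancherel's theorem.* The Fourier transformation extends from $L^1(\mathbb R)\cap L^2(\mathbb R)$ to a unitary operator on $L^2(\mathbb R)$.
- *Convolution.* If $u\in L^1(\mathbb R)$ and $v\in L^2(\mathbb R)$, then $u*v\in L^2(\mathbb R)$ and $\widehat{u*v}=\hat u\hat v$.

## References

[1] Marine Carrasco and Jean-Pierre Florens. A spectral method for deconvolving a density. *Econometric Theory*, 27(3):546–581, 2011.

[2] Heinz W. Engl, Martin Hanke, and Andreas Neubauer. *Regularization of Inverse Problems*. Kluwer, 1996.

[3] Thorsten Hohage, Pierre Maréchal, Léopold Simar, and Anne Vanhems. A mollifier approach to the deconvolution of probability densities. *Econometric Theory*, 40(2):320–359, 2024. (Its results are cited as reported in [5–7]. The comparison in Section 4 does not cover its proofs.)

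[4] Jan Johannes. Deconvolution with unknown error distribution. *The Annals of Statistics*, 37(5A):2301–2323, 2009.

[5] Mirza Karamehmedović, Pierre Maréchal, Martin Sæbye Carøe, and Lara Baalbaki. Multi-resolution deconvolution. arXiv:2512.23342, 2025.

[6] Mirza Karamehmedović, Pierre Maréchal, and Mykhailo Petrov. A variational mollification approach to circular deconvolution. arXiv:2609.17849, 2026.

[7] Pierre Maréchal, Jaime H. Ortega, Javier Ramírez-Ganga, and Victor Ramos. Source time reversal method in elasticity with regularization by mollifiers. arXiv:2612.11581, 2026.

[8] Pierre Maréchal, Léopold Simar, and Anne Vanhems. A mollifier approach to the deconvolution of probability densities. ISBA Discussion Paper 2018/28, Université catholique de Louvain, 2018.

[9] Leonard A. Stefanski and Raymond J. Carroll. Deconvolving kernel density estimators. *Statistics*, 21(2):169–184, 1990.
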